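# Small spectral outliers must be learned: tight query bounds for positive definite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized solvers such as subspace-constrained coordinate descent remove large spectral outliers at a small fraction of the cost paid by Krylov methods. We show that no such saving is possible for small outliers, for any algorithm that accesses the matrix through adaptive linear measurements. This model includes coordinate descent, sketch-and-project, Nyström preconditioning and block Krylov methods for positive definite systems. Suppose that the spectrum consists of $r$ large outliers, a bulk in $[1,\kappa]$, and $s\ge1$ outliers that may be as small as $\mu\le n^{-C}$. We prove that
$$\min\{n^2,\ r^2+ns\sqrt\kappa\log(1/\mu)\}$$
measurements are necessary and sufficient, up to powers of $\log n$. The bound for small outliers survives even if a nonadaptive sketch of size $cn^2/\log n$ is provided for free. The main step shows that any solver, even one with constant accuracy for a single right-hand side, can be converted into an algorithm that computes the entire outlier eigenspace.

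## 1 Introduction

The cost of solving a positive definite system $Ax=b$ iteratively depends on the shape of the spectrum of $A\in\mathbb R^{n\times n}$. A standard model is a bulk of eigenvalues in $[1,\kappa]$, with $r$ outliers above it and $s$ outliers in $[\mu,1)$. Axelsson and Lindskog [2] showed that the conjugate gradient method (CG) reaches relative error $\epsilon$ after
$$O\big(r+\sqrt\kappa\,(s\log(\kappa/\mu)+\log(1/\epsilon))\big)\tag{1.1}$$
matrix–vector products in exact arithmetic.

**Large outliers.** Randomization greatly reduces the cost of the first term in (1.1). For example, Lok and Rebrova [13] constrain randomized coordinate descent (RCD) to an affine subspace defined by a Nyström approximation. The rate of their method, SC-RCD, does not depend on the large outliers, and the subspace is learned from a few columns of $A$.

**Small outliers.** No comparable method is known for the term involving $s$. Lok and Rebrova ask how one can efficiently learn subspaces that control small outliers. The complexity of such systems, and its dependence on how the matrix is accessed, is also Problem 2.7 in [1].

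**Linear queries.** Counting matrix–vector products cannot settle this question, because coordinate methods owe their advantage to cheaper primitives. We therefore count scalars. A *linear query* specifies a symmetric matrix $M$ and returns $\operatorname{tr}(MA)$ exactly. All other computation is free. In this model:

- a step of RCD costs two queries, $e_j^TAx$ and $A_{jj}$, so an epoch costs $O(n)$;
- a matrix–vector product costs $n$ queries;
- a sketch-and-project step [8] in the $A$-norm, with sketch $S\in\mathbb R^{\ell\times n}$, queries $SAx$ and $SAS^T$;
- a rank-$d$ Nyström approximation costs $O(nd)$ queries.

**Key question.** *Can any method built from linear queries handle small outliers more cheaply than CG, either by learning a good subspace faster or by avoiding the need to learn one?*

### 1.1 Notation

Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n=\lambda_{\min}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^TAx$. A Gaussian matrix has i.i.d. standard normal entries. The letters $c,C$ denote positive absolute constants, and $n$ is always larger than an absolute constant.

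For $r+s<n$, let $\mathcal C(r,s,\kappa,\mu)$ be the set of symmetric $n\times n$ matrices with
$$\lambda_1\le n^{10},\qquad \lambda_{r+1}\le\kappa,\qquad\lambda_{n-s}\ge1,\qquad\lambda_n\ge\mu>0 .$$

A *$(q_0,q)$-algorithm* makes $q_0$ queries chosen before it sees any answer, followed by at most $q$ adaptive queries. Algorithms are randomized and Borel measurable, and they respect their budget on every symmetric input. The *transcript* is the list of queries and answers.

An *$\epsilon$-solver* for a class returns, for each $A$ in the class and each $b$, a vector $x$ with $\|x-A^{-1}b\|_A\le\epsilon\|A^{-1}b\|_A$ with probability at least $2/3$.

### 1.2 Main results

***I. The cost of spectral outliers.*** The answer to the key question is no, up to logarithmic factors.

**Theorem 1.1.** *There is an absolute constant $\kappa_0$ such that the following holds. Let $s\ge1$, $\kappa\ge\kappa_0$, $\mu\le n^{-240}$ and $\mu\le\epsilon\le1/2$. The least number $Q$ of linear queries used by an $\epsilon$-solver for $\mathcal C(r,s,\kappa,\mu)$ satisfies*
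$$\frac{c\,\Phi}{\log^2n}\le Q\le C\,\Phi\log^2n,\qquad\text{where}\quad \Phi:=\min\{n^2,\ r^2+ns\sqrt\kappa\log(1/\mu)\}.$$

Multiplying (1.1) by $n$ gives the query cost of CG. Its term $nr$ can thus be lowered to $r^2$, while its dependence on each of $s$, $\kappa$ and $\mu$ is optimal.

The heart of the theorem is the lower bound for small outliers. It holds even after very generous preprocessing.

**Theorem 1.2.** *Let $s\ge1$, $\kappa\ge\kappa_0$ and $\mu\le n^{-240}$. If a $(q_0,q)$-algorithm is a $\frac12$-solver for $\mathcal C(0,s,\kappa,\mu)$ and $q_0\le cn^2/\log n$, then*
$$q\ge\frac{c}{\log n}\min\Big\{n^2,\ ns\sqrt\kappa\,\frac{\log(1/\mu)}{\log n}\Big\}.$$

**Remark (Subspace constraints).** Consider subspace-constrained sketch-and-project [13] in the $A$-norm, with a $d$-dimensional constraint and sketches of size $\ell$, all drawn independently of $A$. Then $k$ iterations use at most $nd+k\ell^2$ nonadaptive queries and $k\ell$ adaptive ones. Even for $d$ of order $n/\log n$, the number of epochs $k\ell/n$ must therefore be at least $\min\{n/\ell,\ s\sqrt\kappa\log(1/\mu)\}$, up to powers of $\log n$. Momentum does not change this. If the constraint is learned adaptively, the bound applies to the total cost of learning and iterating.

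**Remark (Scope).** These are bounds on queries. They do not bound the running time of algorithms that store $A$ and process its entries nonlinearly. The exponent $240$ is not optimized. Some smallness of $\mu$ is necessary, since Chebyshev iteration is a $\frac12$-solver for $\mathcal C(0,s,\kappa,\mu)$ with $O(n\sqrt{\kappa/\mu})$ queries.

***II. Every solver learns the outlier subspace.*** A solution consists of $n$ numbers, whereas the outlier eigenspace has about $ns$ degrees of freedom. One might hope to compute the first without the second. The following reduction rules this out.

**Theorem 1.3.** *Let $s\ge1$, $4\le\kappa\le n^2$, $\mu\le n^{-240}$ and $\theta:=\mu^{1/6}$. Suppose that some $(q_0,q)$-algorithm is a $\frac12$-solver for $\mathcal C(0,s,\kappa,\mu)$. Then there is a $(Cq_0\log n,\,Cq\log n)$-algorithm with the following property.*

*Let $A_1$ be any symmetric $n\times n$ matrix with $s$ eigenvalues in $[-\theta^7,\theta^7]$ and the others in $[2,\kappa/2]$. Let $P$ be the spectral projector for the first group. Given query access to $A_1$, the algorithm returns a rank-$s$ orthogonal projector $\widehat P$ with $\|\widehat P-P\|\le\theta^{1/3}$, with probability at least $1-n^{-2}$.*

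The proof uses the solver only to estimate $\lambda_{\min}$ within a factor $n^2$. Theorems 1.2 and 1.3 therefore also hold for this much weaker task.

***III. A matching solver.*** The upper bound needs only an averaged condition on the bulk, and it allows $s=0$.

**Theorem 1.4.** *Let $\kappa\ge1\ge\mu$ and $\epsilon\le1/2$. Consider the matrices with $\lambda_1\le n^{10}$, $\frac1n\sum_{i>r}\lambda_i\le\kappa$, $\lambda_{n-s}\ge1$ and $\lambda_n\ge\mu$. They have an $\epsilon$-solver that makes*
$$O\Big(r^2+n(s+1)\sqrt\kappa\,\log^2n\,\log\frac{n}{\mu\epsilon}\Big)$$
*queries, each of the form $u^TAv$.*

When $s=0$ and $\lambda_n=1$, one can take $\kappa$ to be the normalized tail condition number of [13]. As an illustration, take a constant bulk condition number and $\sqrt n$ outliers of polynomial size. Up to logarithms, the system costs $n$ queries if the outliers are large and $n^{3/2}$ queries if they are small.

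### 1.3 Related works

**Lower bounds for matrix–vector products.** Braverman et al. [3] used the smallest eigenvalue of a Wishart matrix to prove lower bounds for randomized linear solvers, and we borrow this choice of ensemble. The sharp bound $\Omega(\sqrt\kappa\log(1/\epsilon))$ is proved in [4, 19], and [4] also treats large outliers.

A Wishart matrix of order $s\sqrt\kappa$ has about $s$ eigenvalues below $1/\kappa$ times its norm, so [3] already points to a cost of $s\sqrt\kappa$ products. However, that instance has only $s^2\kappa$ entries, so it cannot give the factor $n$ against linear queries. Lower bounds for computing an invariant subspace appear in [20, 22], where the subspace is the required output.

**General linear queries.** Vector–matrix–vector queries were formalized in [18]. Kacham and Woodruff [10] bound the number of adaptive rounds needed for matrix recovery. Needell, Swartworth and Woodruff [16] use convexity of the positive semidefinite (psd) cone to show that a one-sided psd tester must hold a witness. Our use of the boundary of the cone is related, but it allows two-sided error and extracts a whole eigenspace.

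**Algorithms.** Fast solvers for large outliers are developed in [5, 6, 7, 13]. For $r=s=0$, a query bound in terms of an averaged condition number follows from the zeroth-order method of Yue et al. [21]. Theorem 1.4 combines known ideas: multilevel sketching [5, 6], balancing preconditioners [14], deflation [17] and randomized subspace iteration [9]. Its role is to show that the lower bound is tight.

### 1.4 Organization

Section 2 develops general tools for linear queries on the psd cone. Section 3 applies them to prove Theorems 1.3 and 1.2. Section 4 proves Theorems 1.4 and 1.1. Appendix A contains two technical proofs.

## 2 A general framework for linear queries on the psd cone

An algorithm cannot notice when its input moves in a direction orthogonal to all its queries. We use such moves to carry probability from typical inputs to singular or nearly singular ones. Whenever we select a direction or matrix from a nonempty compact set determined by the transcript, we fix a Borel selection.

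### 2.1 Sliding along unmeasured directions

**Lemma 2.1.** *Suppose that a deterministic algorithm makes finitely many adaptive affine measurements of $\xi\in\mathbb R^p$. Let $d(\xi)\in\mathbb R^p$ be a Borel function of the transcript that is annihilated by the linear part of every measurement made. Then $\xi+\tau d(\xi)$ has the same transcript as $\xi$ for all $\tau$. Moreover, for every Borel $f\ge0$ and $\tau_0>0$,*
$$\int\!\!\int_0^{\tau_0}f(\xi+\tau d(\xi))\,d\tau\,d\xi=\tau_0\int f(\xi)\,d\xi .\tag{2.1}$$

Let $\mathcal W_m$ be the law of $GG^T$ for a Gaussian $G\in\mathbb R^{m\times(m+1)}$. Its density on the positive definite cone is proportional to $e^{-\operatorname{tr}W/2}$ [15, Ch. 3]. In particular, the density does not vanish at the boundary.

**Lemma 2.2.** *Let $W\sim\mathcal W_m$, $W^\partial:=W-\lambda_{\min}(W)I$, and $\Delta(W):=\det W/\mathbb E\det W$.*

1. *$\lambda_{\min}(W)$ is exponential with rate $m/2$ and is independent of $W^\partial$.*
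2. *For $m\ge2$, let $W'\sim\mathcal W_{m-1}$ and let $U$ be an independent Haar $m\times(m-1)$ frame. The law of $W^\partial$ is that of $UW'U^T$ reweighted by $\Delta(W')$.*
3. *$(\mathbb E\Delta(W)^p)^{1/p}\le(m+1)^{p-1}$ for integers $p\ge1$.*
4. *For fixed symmetric $F$, the total variation distance between $W$ and $W+F$ is at most $m\|F\|$.*

Both lemmas are proved in Appendix A. The next result says that an algorithm that accepts typical inputs must also accept singular ones.

**Lemma 2.3.** *Let $W\sim\mathcal W_m$. Suppose that a deterministic algorithm makes fewer than $m(m+1)/2$ queries, one of which is the trace, and accepts only if the trace is at most $T$. Then*
$$\mathbb P(W\text{ is accepted})\le\frac{mT}{2}\,\mathbb P(W^\partial\text{ is accepted}).$$

*Proof.* From the transcript, choose a symmetric $D$ with $\|D\|=1$ that is orthogonal to all queries. Since $\operatorname{tr}D=0$, the ray $W+\tau D$ reaches the boundary of the cone at a finite time $\tau^*$, and the density is constant until then. If $\operatorname{tr}W\le T$, both endpoints are psd with norm at most $T$, so $\tau^*\le T$.

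Let $\phi\ge0$ be bounded and continuous. Apply (2.1) with $\tau_0=T$ to the density multiplied by $\phi\,1\{\lambda_{\min}\le t\}$. Since $\lambda_{\min}(W+\tau D)\le\tau^*-\tau$ for $\tau\le\tau^*$,
$$\mathbb E\Big[1\{\operatorname{tr}W\le T\}\int_{(\tau^*-t)_+}^{\tau^*}\phi(W+\tau D)\,d\tau\Big]\le T\,\mathbb E\big[\phi(W)1\{\lambda_{\min}(W)\le t\}\big].$$
Divide by $t$ and let $t\to0$. By Lemma 2.2(1) and dominated convergence,
$$\mathbb E\big[1\{\operatorname{tr}W\le T\}\,\phi(W+\tau^*D)\big]\le\tfrac{mT}2\,\mathbb E\phi(W^\partial).$$
This is an inequality between finite Borel measures, so it extends to the indicator of the accepted set. Finally, $W+\tau^*D$ is accepted exactly when $W$ is. ∎

### 2.2 Systems with many right-hand sides

Iterating Lemma 2.3 gives an exponentially small success probability. We will need this strength to pay for guessing a Schur complement in Section 3.2.

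**Proposition 2.4.** *Let $4\le a\le N/10$ and $1\le K\le N/10$ be integers. Let $H=\Gamma^T\Gamma$ for a Gaussian $\Gamma\in\mathbb R^{(N+1+a)\times N}$, and fix $B\in\mathbb R^{N\times K}$ with orthonormal columns. If an algorithm makes at most $N^2/4$ queries to $H$ and returns $X$, then for every $\zeta>0$,*
$$\mathbb P\big(\|HX-B\|\le\zeta,\ \operatorname{tr}H\le10N^2\big)\le N^{2a^2}(N\zeta)^{aK/6}.$$

*Proof.* Fix the random seed. Append $NK+1$ queries for $HX$ and $\operatorname{tr}H$, and accept if both conditions hold. The total is at most $0.35N^2+1$, which is less than $m(m+1)/2$ for all $m\ge0.9N$.

For $0\le j\le a$, let $p_j$ be the probability of accepting $UWU^T$, where $W\sim\mathcal W_{N-j}$ and $U$ is an independent Haar $N\times(N-j)$ frame. For $j<a$, condition on $U$ and apply Lemma 2.3 to $W$. Then use Lemma 2.2(2), Hölder's inequality, and Lemma 2.2(3) with $p=a+1$. This gives
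$$p_j\le5N^3\cdot N^a\,p_{j+1}^{a/(a+1)}\le N^{2a}\,p_{j+1}^{a/(a+1)}.$$
Since $(a/(a+1))^a\ge1/3$, it follows that $p_0\le N^{2a^2}p_a^{1/3}$.

When $j=a$, the kernel of the input is spanned by a Haar frame $Z\in\mathbb R^{N\times a}$, and acceptance forces $\|Z^TB\|\le\zeta$. Write a Gaussian $G\in\mathbb R^{N\times a}$ as $Z(G^TG)^{1/2}$. The two factors are independent, and $\mathbb P(\|G\|\le3\sqrt N)\ge1/2$. The matrix $B^TG$ has $aK$ independent standard normal entries, so
$$p_a\le2\,\mathbb P\big(\|B^TG\|\le3\zeta\sqrt N\big)\le2(3\zeta\sqrt N)^{aK}\le(N\zeta)^{aK}.$$

Finally, the law of $H$ has density $\Delta^{a/2}/\mathbb E\Delta^{a/2}$ with respect to $\mathcal W_N$ [15, Ch. 3]. The denominator is at least $1$ by Jensen's inequality. By Cauchy–Schwarz and Lemma 2.2(3), $H$ is accepted with probability at most $p_0^{1/2}(\mathbb E\Delta^a)^{1/2}\le p_0^{1/2}N^{a^2}$. ∎

## 3 Analysis of small outliers

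Throughout this section,
$$\theta=\mu^{1/6}\le n^{-40},\qquad\eta:=\theta^3,\qquad\delta:=\theta^5 .$$

### 3.1 From a solver to the outlier subspace

The reduction hides a Wishart matrix of size $\delta$ inside the outlier subspace and adds noise of size $\eta$ everywhere else. Because $\eta^2\ll\delta$, the noise barely changes the small eigenvalues. Because $\delta\ll\eta$, it masks the Wishart matrix from any query that is not closely aligned with the subspace.

*Proof of Theorem 1.3.*

**Step 1: estimating $\lambda_{\min}$.** Run the solver on a Gaussian $b$, and let $v$ be a bottom unit eigenvector of $A$. With probability at least $0.95$, we have $|v^Tb|\ge0.05$ and $\|b\|^2\le2n$. In that case
$$\frac1{400\,\lambda_{\min}}\le b^TA^{-1}b\le\frac{2n}{\lambda_{\min}}.$$
If the solver succeeds, Cauchy–Schwarz in the $A$-inner product gives $|b^Tx-b^TA^{-1}b|\le\frac12b^TA^{-1}b$. So $1/(b^Tx)$ is within a factor $n^2$ of $\lambda_{\min}$ with probability at least $0.63$.

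The median $\hat\lambda$ of $C\log n$ independent runs has this accuracy with probability at least $1-n^{-10}$, for every $A\in\mathcal C(0,s,\kappa,\mu)$. We call this procedure the *estimator*.

**Step 2: the algorithm.**

> **Algorithm 1** (learning the outlier subspace)
>
> 1. Draw Gaussian matrices $R\in\mathbb R^{n\times n}$ and $G\in\mathbb R^{n\times(s+1)}$.
> 2. Run the estimator on $\widetilde A:=A_1+\eta(RA_1+A_1R^T)+\delta GG^T$.
> 3. Choose any $A'$ consistent with the estimator's transcript such that $0\preceq A'\preceq\kappa I$ and $\lambda_{n-s}(A')\ge1$.
> 4. Return the projector $\widehat P$ onto $s$ bottom eigenvectors of $A'$. If there is no such $A'$, return any rank-$s$ projector.

The matrix $\widetilde A$ is an affine function of $A_1$. Each query to it costs one query to $A_1$, and nonadaptive queries remain nonadaptive.

**Step 3: an idealized input.** Write $P=ZZ^T$ with $Z\in\mathbb R^{n\times s}$. Put $E=PA_1P$ and $A_0=A_1-E$, and define $\mathcal L(R)=\eta(RA_0+A_0R^T)$. Since $A_0^\dagger A_0=I-P$, every symmetric $D$ satisfies
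$$D=\mathcal L(R_D)+PDP,\qquad R_D:=\frac{(I+P)DA_0^\dagger}{2\eta},\qquad\|R_D\|_F\le\frac{\|D\|_F}{2\eta}.\tag{3.1}$$
Note also that $R_DP=0$.

We claim that $\widetilde A$ is within $\theta$ in total variation of
$$A:=A_0+\mathcal L(R)+\delta ZWZ^T,\qquad W\sim\mathcal W_s\text{ independent of }R.\tag{3.2}$$
To see this, set $F=E+\eta(RE+ER^T)$, $D=F+\delta GG^T$ and $W=Z^TGG^TZ$. By (3.1),
$$\widetilde A=A_0+\mathcal L(R+R_D)+\delta Z\,(W+Z^TFZ/\delta)\,Z^T.$$
Here $\mathcal L(R)$ depends only on $R(I-P)$, while $F$ depends only on the independent matrix $RP$.

Given $(RP,G)$, the term $R_D$ is a fixed shift of the standard Gaussian $R(I-P)$. Removing it costs at most $\mathbb E\|R_D\|_F\le n^2\theta^2$ in total variation. By Lemma 2.2(4), then removing $Z^TFZ/\delta$ costs at most $s\,\mathbb E\|F\|/\delta\le2n\theta^2$. This proves the claim, and from now on we work with (3.2).

**Step 4: the spectrum of $A$.** Let $w=\lambda_{\min}(W)$. Suppose that $\|R\|_F\le3n$, $\operatorname{tr}W\le n^3$ and $w\ge n^{-11}$. Then $\|\mathcal L(R)\|\le3n^3\eta$, and $Z^T\mathcal L(R)Z=0$. For $y=u+Zv$ with $Z^Tu=0$,
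$$y^TAy\ge\tfrac32\|u\|^2-6n^3\eta\|u\|\|v\|+\delta w\|v\|^2\ge\tfrac12\|u\|^2+(\delta w-9n^6\eta^2)\|v\|^2 .$$
Since $9n^6\eta^2\le\delta w/2$ and $\delta w/2\ge\mu$, we obtain
$$\delta w/2\le\lambda_{\min}(A)\le\delta w\qquad\text{and}\qquad A\in\mathcal C(0,s,\kappa,\mu).\tag{3.3}$$

Say that the estimator *accepts* if $\hat\lambda\ge\delta n^{-7}$. Define the events
$$\mathcal G=\{\|R\|_F\le2n,\ \operatorname{tr}W\le n^3,\ w\ge n^{-4}\},$$
$$\mathcal B=\{\|R\|_F\le3n,\ \operatorname{tr}W\le n^3,\ n^{-11}\le w\le n^{-10}\}.$$
Lemma 2.2(1) and chi-squared tail bounds give $\mathbb P(\mathcal G^c)\le n^{-3}$ and $\mathbb P(\mathcal B)\le n^{-9}/2$. By (3.3), a correct estimate accepts on $\mathcal G$ and rejects on $\mathcal B$. Therefore
$$\mathbb P(\mathcal G,\text{ reject})\le n^{-10},\qquad\mathbb P(\mathcal B,\text{ accept})\le n^{-19}/2.\tag{3.4}$$

**Step 5: the outlier block is measured.** Call a transcript *loose* if some symmetric $D\ne0$ is orthogonal to all its queries and satisfies $\|Z^TDZ\|\ge\theta\|D\|_F$. We show that this is unlikely.

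Fix the seed of the estimator, and regard its queries as affine measurements of $\xi=(R,W)$. For a loose transcript, choose such a $D$. Scale it, changing its sign if necessary, so that $W_D:=Z^TDZ/\delta$ satisfies $\|W_D\|=1$ and $\operatorname{tr}W_D\le0$. Then $\|D\|_F\le\theta^4$, and so $\|R_D\|_F\le\theta$.

Set $d(\xi)=(R_D,W_D)$ for loose transcripts and $d(\xi)=0$ otherwise. By (3.1), moving $\xi$ by $\tau d(\xi)$ moves $A$ by $\tau D$. Thus Lemma 2.1 applies.

Let $\xi\in\mathcal G$ have a loose, accepting transcript. The conditions on $W_D$ imply $\lambda_{\min}(W_D)\le-1/s$. The $1$-Lipschitz function $\tau\mapsto\lambda_{\min}(W+\tau W_D)$ is therefore at least $n^{-4}$ at $\tau=0$ and at most $0$ at $\tau=n^4$. It lies in $[n^{-11},n^{-10}]$ for a set of times of measure at least $n^{-10}/2$.

At each such time, $\operatorname{tr}W$ has not increased and $R$ has moved by at most $n^4\theta$. Hence $\xi+\tau d(\xi)$ lies in $\mathcal B$, is accepted, and has at least half the density of $\xi$.

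Apply (2.1) with $\tau_0=n^4$ to the density of $\xi$ multiplied by $1\{\mathcal B,\text{ accept}\}$, and average over the seed. This yields
$$\tfrac14n^{-10}\,\mathbb P(\mathcal G,\text{ accept, loose})\le n^4\,\mathbb P(\mathcal B,\text{ accept}).$$
By (3.4), we conclude that $\mathbb P(\mathcal G,\text{ loose})\le2n^{-5}+n^{-10}$.

**Step 6: decoding.** Suppose that $\mathcal G$ holds and the transcript is not loose. A candidate $A'$ exists, since $A$ is one. The difference $A'-A$ is orthogonal to all queries and has Frobenius norm at most $\kappa\sqrt n$. Hence
$$\|Z^TA'Z\|\le\delta n^3+\theta\kappa\sqrt n\le\theta n^3 .$$
Since $A'\succeq I-\widehat P$, this gives $\|(I-\widehat P)Z\|^2\le\theta n^3$. The two projectors have equal rank, so
$$\|\widehat P-P\|=\|(I-\widehat P)Z\|\le\theta^{1/3}.$$
The total failure probability is at most $\theta+n^{-3}+2n^{-5}+n^{-10}\le n^{-2}$. ∎

### 3.2 The cost of learning the subspace

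The kernel of a bordered matrix encodes the solutions of $s$ linear systems. To make that matrix singular we must know its corner block, which we simply guess.

*Proof of Theorem 1.2.* Decreasing $s$ or $\kappa$ shrinks the class. We may therefore assume $s\le n/10^5$ and $\kappa\le n^2$, which changes the claimed bound only by a constant factor. Set
$$N=n-s,\qquad\Lambda=\frac{\log(1/\theta)}{\log n}\ge40,\qquad a=\max\Big\{1000s,\Big\lceil\frac{300n}{\sqrt\kappa}\Big\rceil\Big\},$$
$$J=\Big\lceil\frac{200a}{s\Lambda}\Big\rceil,\qquad K=Js .$$
For $\kappa_0$ large enough, $a\le n/100$ and $K\le s+5a\le N/10$.

Let $(q_0',q')$ be the budget of Algorithm 1. For small $c$ we have $q_0'\le N^2/8$. We will show that $Jq'>N^2/8$. This proves the theorem, because $q'\le Cq\log n$ and $J\le C(1+n/(s\sqrt\kappa\Lambda))$.

Suppose instead that $Jq'\le N^2/8$. We construct an algorithm that contradicts Proposition 2.4.

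**The input.** Let $H=\Gamma^T\Gamma$ and $B=[B_1,\dots,B_J]$ be as in that proposition, with $B_j\in\mathbb R^{N\times s}$. By [9, Prop. 10.2], $\mathbb E\|\Gamma^\dagger\|\le e\sqrt{N+1+a}/(a+1)$. Markov's inequality and the standard bound on $\|\Gamma\|$ show that, with probability at least $0.8$,
$$\frac{a^2}{1000N}I\preceq H\preceq10N\,I.\tag{3.5}$$
With $\gamma=3000N/a^2$, the matrix $H'=\gamma H$ then has its spectrum in $[3,\kappa/3]$.

**Guessing the corner.** Let $C_j=B_j^TH'^{-1}B_j$. Under (3.5), its entries lie in $[-1/3,1/3]$. Draw symmetric matrices $\widehat C_j$ with independent upper-triangular entries uniform on $[-1/2,1/2]$. There are at most $Ks$ such entries, and each is within $\theta^7/s$ of the truth with probability at least $\theta^8$. So, with probability at least $\theta^{8Ks}$,
$$\|\widehat C_j-C_j\|\le\theta^7\quad\text{for all }j.\tag{3.6}$$

Define
$$A_1^{(j)}=\begin{pmatrix}H'&B_j\\B_j^T&\widehat C_j\end{pmatrix},\qquad Y_j=\begin{pmatrix}-H'^{-1}B_j\\I\end{pmatrix}.$$
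With $C_j$ in place of $\widehat C_j$, the first matrix has kernel $\operatorname{range}(Y_j)$. Its nonzero eigenvalues are then those of $H'+H'^{-1/2}B_jB_j^TH'^{-1/2}$, which lie in $[3,(\kappa+1)/3]$. Under (3.5) and (3.6), each $A_1^{(j)}$ therefore satisfies the hypothesis of Theorem 1.3.

**Running the learner.** Run Algorithm 1 on all $J$ matrices with the same seed, independent of $H$ and the guesses. Each query to $A_1^{(j)}$ costs one query to $H$. The nonadaptive queries to $H$ are identical across the runs, so the total is at most $q_0'+Jq'\le N^2/4$. By a union bound, all runs succeed with conditional probability at least $1-1/n$.

Assume that they do. We have $\|A_1^{(j)}Y_j\|\le\theta^7$ and $\|Y_j\|\le2$. Hence $E_j:=\widehat P_jY_j-Y_j$ has norm at most $3\theta^{1/3}$.

Let $E_j'$ be the bottom $s\times s$ block of $E_j$. The unique basis of $\operatorname{range}(\widehat P_j)$ with bottom block $I$ is
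$$\widehat Y_j=(Y_j+E_j)(I+E_j')^{-1},\qquad\text{and}\qquad\|\widehat Y_j-Y_j\|\le18\theta^{1/3}.$$
It can be computed from $\widehat P_j$. Let $X_j$ be $-\gamma$ times its top block, and return $X=[X_1,\dots,X_J]$. Then
$$\|HX-B\|\le6\kappa\sqrt J\,\theta^{1/3}\le\theta^{1/4}.$$

**The contradiction.** Since $s\le a/1000$, the event in Proposition 2.4 with $\zeta=\theta^{1/4}$ has probability at least
$$\tfrac12\theta^{8Ks}\ge\tfrac12\theta^{aK/125}.$$
On the other hand, $N\zeta\le\theta^{1/5}$ and $N^{2a^2}\le\theta^{-2a^2/\Lambda}\le\theta^{-aK/100}$. The proposition thus bounds the same probability by
$$\theta^{aK/30-aK/100}\le\theta^{aK/50}.$$
These two bounds are incompatible, because $aK\ge1000$. ∎

## 4 A matching subspace-constrained solver

The solver treats the two ends of the spectrum separately. Nested Nyström approximations precondition the large outliers and the bulk. Subspace iteration then learns a constraint for the small outliers. Throughout, $A$ satisfies the hypotheses of Theorem 1.4.

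### 4.1 Large outliers and the bulk

**Proposition 4.1.** *After $O(r^2+\log^2n)$ queries, with probability at least $1-1/n$, we obtain a symmetric operator $\Psi$ with*
$$\tfrac34(A+2I)^{-1}\preceq\Psi\preceq A^{-1}.$$
*It can be applied to any vector using $O(n\sqrt\kappa\log^2n)$ queries.*

*Proof.* Let $L=C_1\log^2n$ for a large constant $C_1$. Set $\nu_0=1$ and $\nu_t=\kappa L^t$ for $t\ge1$, and let
$$k_t=\lceil C(r+\log n+n/L^t)\rceil,\qquad\rho_t=k_t\nu_t .$$
The sequence $\rho_t$ is nondecreasing. Let $h$ be the first $t$ with $n/L^t\le r+\log n$.

Draw a Gaussian $G\in\mathbb R^{n\times k_0}$, and let $G_t$ consist of its first $k_t$ columns. Define
$$F_t=A^{1/2}G_t,\qquad M_t=G_t^TAG_t+\rho_tI .$$
A product with $M_t$ costs $k_t$ queries. We read $M_h$ entirely, using $k_h^2=O(r^2+\log^2n)$ queries.

We use the following consequence of [11]. If $\|\Sigma\|\le1$, $u\ge1$ and $k\ge C(\operatorname{tr}\Sigma+u)$, then the empirical covariance of $k$ samples from $N(0,\Sigma)$ is within $1/2$ of $\Sigma$ in norm, with probability at least $1-e^{-u}$.

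Apply this to $\Sigma=I$ and to $\Sigma=A(A+\nu_tI)^{-1}$, whose trace is at most $r+n/L^t$. With probability at least $1-1/n$, we have $GG^T\succeq\frac12k_0I$ and, for all $t\le h$,
$$\tfrac12k_t(A+\nu_tI)\preceq F_tF_t^T+\rho_tI\preceq\tfrac32k_t(A+\nu_tI).\tag{4.1}$$

We construct symmetric operators $X_t$ with $(1-n^{-12})M_t^{-1}\preceq X_t\preceq M_t^{-1}$ by downward induction, starting from $X_h=M_h^{-1}$.

**The residual matrix.** Fix $t<h$ and write $M=M_t$. Let $e_S$ consist of the first $k_{t+1}$ coordinate vectors of $\mathbb R^{k_t}$, and put
$$T=e_SX_{t+1}e_S^T,\qquad M^\circ=M-MTM .$$
Since $M_{t+1}\succeq e_S^TMe_S$, the matrix $E=I-M^{1/2}TM^{1/2}$ satisfies $0\preceq E\preceq I$.

First suppose that $X_{t+1}=M_{t+1}^{-1}$. For a unit vector $y$,
$$\begin{aligned}
y^TM^\circ y&=\min_z\big\{\|y-e_Sz\|_M^2+(\rho_{t+1}-\rho_t)\|z\|^2\big\}\\
&\le2\rho_t+2\min_z\big\{\|F_ty-F_{t+1}z\|^2+\rho_{t+1}\|z\|^2\big\}\\
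&=2\rho_t+2\rho_{t+1}\,y^TF_t^T(F_{t+1}F_{t+1}^T+\rho_{t+1}I)^{-1}F_ty\\
&\le8k_t\nu_{t+1},
\end{aligned}$$
where the last step uses (4.1) at levels $t$ and $t+1$. The error in $X_{t+1}$ adds at most $n^{-12}\|M\|\le k_t\nu_{t+1}$. Thus $\|M^\circ\|\le\beta:=9k_t\nu_{t+1}$.

**The preconditioner.** Let $\Pi=T+(I-TM)(I-MT)/\beta$. Then
$$M^{1/2}\Pi M^{1/2}=I-E+EME/\beta .$$
We have $M\succeq\rho_tI$ and $\|E^{1/2}ME^{1/2}\|=\|M^\circ\|$, so $\rho_tE^2\preceq EME\preceq\beta E$.

Put $\alpha=\rho_t/\beta=\nu_t/(9\nu_{t+1})$. Since $1-x+\alpha x^2\ge\alpha$ on $[0,1]$, the spectrum of $\Pi M$ lies in $[\alpha,1]$. Chebyshev approximation gives a polynomial $g$ of degree $O(\alpha^{-1/2}\log n)$ with $1-n^{-12}\le xg(x)\le1$ on this interval. Setting $X_t=g(\Pi M)\Pi$ completes the induction.

**The cost.** Let $c_t$ be the number of queries needed to apply $X_t$. Then $c_h=0$ and
$$c_t\le C\sqrt{\nu_{t+1}/\nu_t}\,\log n\,(k_t+c_{t+1}).$$
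For $t<h$ we have $k_t=O(n/L^t)$. If $C_1$ is large enough, it follows that
$$c_0\le\sum_{t<h}(C\log n)^{t+1}\sqrt{\kappa L^{t+1}}\,k_t=O(n\sqrt\kappa\log^2n).$$
Finally, let $\Psi=GX_0G^T$. The claimed bounds follow from the identity $GM_0^{-1}G^T=(A+k_0(GG^T)^{-1})^{-1}$. ∎

### 4.2 Learning the constraint

> **Algorithm 2** (solver with a learned constraint)
>
> 1. Construct $\Psi$. Draw a Gaussian $\Omega\in\mathbb R^{n\times s}$, and set $V=\Omega$ and $x=0$.
> 2. Repeat $p=\lceil C\log(n/(\mu\epsilon))\rceil$ times: $x\leftarrow x+\Psi(b-Ax)$ and $V\leftarrow V-\Psi AV$.
> 3. Return $x+V(V^TAV)^\dagger V^T(b-Ax)$.

The last step projects $x$, in the $A$-norm, onto the subspace $\{x:V^TAx=V^Tb\}$.

*Proof of Theorem 1.4.* The query count follows from Proposition 4.1. Let $x^*=A^{-1}b$ and $E=I-A^{1/2}\Psi A^{1/2}$, so that $0\preceq E\preceq I$. Since $\lambda_{n-s}(A)\ge1$, at most $s$ eigenvalues of $E$ exceed $3/4$. Let $U$ hold its top $s$ eigenvectors.

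The output minimizes the $A$-norm error over $x+\operatorname{range}(V)$, so its error is
$$\min_z\big\|E^pA^{1/2}(x^*-\Omega z)\big\|.$$
Choose $z=(U^TA^{1/2}\Omega)^{-1}U^TA^{1/2}x^*$. This makes $A^{1/2}(x^*-\Omega z)$ orthogonal to $U$.

The matrix $U^TA^{1/2}\Omega$ equals $(U^TAU)^{1/2}$ times an $s\times s$ Gaussian matrix. The smallest singular value of the latter is below $1/n$ with probability $O(\sqrt s/n)$ [12]. Hence $\|A^{1/2}\Omega z\|\le n^7\mu^{-1/2}\|x^*\|_A$ with probability $1-o(1)$. The error is then at most
$$(3/4)^p(1+n^7\mu^{-1/2})\|x^*\|_A\le\epsilon\|x^*\|_A.\qquad∎$$

*Proof of Theorem 1.1.* For the upper bound, use Theorem 1.4 or read the whole matrix, whichever is cheaper. Theorem 1.2 gives the lower bound apart from the term $r^2$.

That term matters only when $r$ exceeds a large constant. In this case, consider $A'\oplus I_{n-r}$, where $A'$ is an $r\times r$ matrix in the class $\mathcal C(0,1,r^2,\mu)$. This direct sum belongs to $\mathcal C(r,s,\kappa,\mu)$, and a solver for it yields a solver for $A'$. Theorem 1.2 in dimension $r$ gives $Q\ge cr^2/\log r$. Taking the larger of the two lower bounds completes the proof. ∎

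## 5 Conclusion

We determined, up to powers of $\log n$, how many linear queries are needed to solve a positive definite system with outliers at both ends of its spectrum. Large outliers cost an additive $r^2$. Sufficiently small outliers cost $n\sqrt\kappa\log(1/\mu)$ each, because any solver must in effect compute their eigenspace. For the question in [13], this means that subspace iteration is already a nearly optimal way to learn the constraint in this model.

Several questions remain open. We have not determined the complexity for milder outliers with $\mu>n^{-240}$, and our bounds differ by a factor $\log^4n$. The proofs rely on the psd cone, so they do not give the dependence on $\kappa$ expected for nonsymmetric systems. The running-time version of [1, Problem 2.7] is also not settled here.

## Appendix A: Technical proofs

*Proof of Lemma 2.1.* By induction on the number of measurements, $\xi$ and $\xi+\tau d(\xi)$ receive the same queries and give the same answers.

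Orthonormalize the measurement directions as they are made, discarding redundant ones. Complete them, as a Borel function of the transcript, to an orthonormal basis $u_1,\dots,u_p$. When $d\ne0$, take $u_p=d/\|d\|$.

Put $y_i=\langle u_i,\xi\rangle$. Each $u_i$ is a Borel function of $y_1,\dots,y_{i-1}$. By Fubini's theorem and induction on $p$, the map $\xi\mapsto y$ is a bijection that preserves Lebesgue measure.

In these coordinates, the map $\xi\mapsto\xi+\tau d(\xi)$ adds to $y_p$ a function of $y_1,\dots,y_{p-1}$. (If the algorithm itself measures $y_p$, this is determined by the earlier coordinates, and $d=0$.) The map therefore preserves Lebesgue measure for each $\tau$. Integrating over $\tau$ gives (2.1). ∎

*Proof of Lemma 2.2.* By [15, Ch. 3], the eigenvectors of $W$ are Haar distributed and independent of the ordered eigenvalues. The eigenvalues have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\,e^{-\sum_i\lambda_i/2}$. In the variables $\lambda_m$ and $\sigma_i=\lambda_i-\lambda_m$ for $i<m$, this becomes
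$$e^{-m\lambda_m/2}\cdot\prod_{i<m}\sigma_i\cdot\prod_{i<j<m}(\sigma_i-\sigma_j)\,e^{-\sum_i\sigma_i/2}.$$
This proves (1) and (2).

By the Bartlett decomposition, $\det W$ is a product of independent variables $\chi^2_2,\dots,\chi^2_{m+1}$. We have
$$\mathbb E(\chi_i^2/i)^p=\prod_{l=0}^{p-1}(1+2l/i)\le e^{p(p-1)/i}\qquad\text{and}\qquad\sum_{i=2}^{m+1}\frac1i\le\log(m+1).$$
This proves (3).

For (4), consider the set $\{V:V\succ\|F\|I\}$. By (1), it has probability $e^{-m\|F\|/2}$ under $\mathcal W_m$. On this set, the density of $W+F$ is at least $e^{-m\|F\|/2}$ times that of $W$. The total variation distance is therefore at most $1-e^{-m\|F\|}\le m\|F\|$. ∎
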